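# Tuning Two-Layer Dynamic Hierarchical Controllers for Finite Missions Is 3EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic hierarchical controller of Schmuck and Majumdar replaces one large game by small local games, which are solved again whenever a higher layer changes its request. The controller is incomplete, and its authors suggest choosing the local strategies with the interaction between layers in mind. We determine the cost of doing so.

We consider two layers, explicit game graphs, finite-word specifications given by deterministic automata, a prefix-free mission, and no environment assumptions. The flat game is then solvable in polynomial time. We prove that deciding whether some choice of local strategies makes the controller succeed is 3EXPTIME-complete. There are games which a memoryless flat strategy wins in linearly many steps, and for which successful choices exist, but each needs triply exponentially many steps and memory states.

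A doubly exponential lower bound holds for all controllers whose upper layer communicates downwards only by requesting the next room, even with unlimited memory and with upward feedback between steps. If the local solver is given the earlier requests made during the current visit to a room, the problem is 2EXPTIME-complete.

## I. Introduction

Reactive synthesis obtains a controller by solving a game between a system and its environment. When the game graph is large, it is natural to divide the work between layers. In the architecture of Schmuck and Majumdar [1], implemented for mobile robots by Leva [2], an upper layer decides which room a robot should enter next. A lower layer solves a local game to get it there. The upper layer may revise its request at any step, and the local game is then solved again.

This procedure can get stuck although the flat game is winnable. The discussion of completeness in [1, Sec. V-D] traces the problem to the solver's freedom: a local game has many winning strategies, and the one returned may not survive a later request. It proposes to account for these interactions when computing local strategies. We show how far this proposal can be taken by (i) formulating the choice of strategies as a decision problem, (ii) determining its complexity for two layers and finite missions, and (iii) separating the cost of communicating through requests from the cost of solving games again.

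*a) Choosing Local Strategies:* We let the solver be tailored to the entire hierarchical game and ask whether any such solver succeeds. For the explicit two-layer games of Sec. II, this *tuning problem* is 3EXPTIME-complete (Thm. 1). Successful solvers may need triply exponentially long plays (Thm. 3). A program that realizes a successful solver whenever one exists needs triply exponential time, even if it works online (Cor. 1). No complexity assumption is used.

The closest earlier results concern modular strategies, whose memory is local to one invocation of a module. Their existence is NP-complete for reachability [3], EXPTIME-complete for deterministic Büchi specifications, and 2EXPTIME-complete for LTL [4]; see [5] for extensions. A module in those games receives no new instructions while it runs. Goals do arrive online in incremental LTLf synthesis [6], whose 2EXPTIME-hardness is inherited from the logic. Our hard instances are explicit and have only a reachability objective. We know of no earlier complexity bound for the tuning problem.

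*b) Communication through Requests:* While the robot is in a room, the upper layer answers each abstract environment state with a request. It can use exponentially many answer tables, and the lower layer must cope with all tables consistent with what it has seen. We use this to hide an exponentially large state space in a small graph. The result is a doubly exponential lower bound for all layered controllers in the sense of Def. 2 (Thms. 2 and 3).

For comparison, explicit games with one partially informed player are EXPTIME-complete [7], and succinct planning under partial observation is 2EXPTIME-complete [8]. Our automata with a read-only key are a variant of the parameterized automata of Barceló, Libkin and Reutter [9], who proved universality EXPSPACE-complete under their possibility semantics.

*c) Re-Synthesis and Forgetting:* A new local strategy can depend on when it was computed, but the solver is not told the earlier requests. We show that this costs exactly one further exponential. Imperfect recall is a known source of hardness in finite game trees [10], and additional players with nested information are known to add exponentials [11]. Here a single lower layer simulates such a team: one member writes a word, and strategies started at different times check it. The encoding of computations uses nested counters in the manner of Stockmeyer [12].

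## II. Preliminaries

### A. Hierarchical Synthesis Revisited

*a) Notation:* Let $\exp_1(n)=2^n$ and $\exp_{i+1}(n)=2^{\exp_i(n)}$. For fixed $n$, a *key* is an assignment $p$ to Boolean variables $v_1,\dots,v_n$. We put $\mathrm{Lit}=\{\top,\bot\}\cup\{v_i,\neg v_i: i\le n\}$.

*b) Games and Strategies:* A game graph is a tuple $G=(X,Y,\delta,\rho)$. From a pair $(x,y)$, the environment picks $x'\in\delta(x,y)$, and then the system picks $y'\in\rho(x',y)$. A *play* is a sequence of pairs produced in this way. A *game* $(G,\gamma,\varphi)$ has a finite initial play $\gamma$ and a set $\varphi$ of finite plays.

A strategy is a partial map from a history and a legal environment move to a legal system move. It is *winning* if, from $\gamma$ and against every environment behavior, it becomes undefined after finitely many steps and the play is then in $\varphi$.

*c) Two Layers:* A *hierarchical reactive game* (HRG) has a finite graph $G$ with nonempty successor sets, an initial pair, and a partition of the *cells* $Y$ into *rooms*. It also has an abstraction $\alpha:X\to U$ and, for each room $\nu$, a restriction $r_\nu:X\to X$ with $\rho(x,y)=\rho(r_\nu(x),y)$ for $y\in\nu$. We call $\alpha(x)$ the *abstract state* and $r_\nu(x)$ the *local observation*. These data determine two kinds of graphs.

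- The *abstract graph* $G^1$ has environment states $U$, and its system states are the rooms. We have $u'\in\delta^1(u,\nu)$ if, in some play starting in $\nu$ with abstract state $u$, the environment produces $u'$ before the robot has left $\nu$. We have $\nu'\in\rho^1(u',\nu)$ if $\nu'\neq\nu$ and some step of a play moves from $\nu$ to $\nu'$ under abstract state $u'$.
- The *local graph* $G_\nu$ is the image under $r_\nu$ of the transitions from cells of $\nu$. Its plays end on leaving $\nu$.

The *mission* $\varphi^1$ is a prefix-free set of finite plays of $G^1$. The *task* $\varphi_\nu$ is a set of finite local plays inside $\nu$, and is *trivial* if it contains all of them. For a room $\mu\ne\nu$, let $\varphi_\nu(\mu)$ consist of the local plays that have a prefix in $\varphi_\nu$ and end in $\mu$. Graphs and maps are given explicitly. Missions and tasks are given by deterministic finite automata (DFAs).

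The *projection* of a play records the abstract state and the room initially and at each change of room. A finite play is winning if its projection is in $\varphi^1$, each completed visit to a room has a prefix in that room's task, and the last visit is in its task. A product with the DFAs turns this flat game into a reachability game of polynomial size.

*d) The Controller:* A *solver* is a function $\mathrm{Sol}$ that returns a winning strategy for each game that has one, and fails otherwise. The following is [1, Alg. 1] for our HRGs, with ordinary winning strategies as allowed by [1, Rem. 1].

**Algorithm 1.** Maintain the projection $\eta$, the current room $\nu$, and the local history $\gamma$ of the current visit. Compute $h=\mathrm{Sol}(G^1,\eta,\varphi^1)$ once. Then repeat:

1. If $\eta\in\varphi^1$, follow $\mathrm{Sol}(G_\nu,\gamma,\varphi_\nu)$ until it is undefined, and terminate.
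2. Read the environment move $x'$ and compute the *request* $\mu=h(\eta,\alpha(x'))$.
3. If this is the first step of the visit, or $\mu$ differs from the previous request, set $f=\mathrm{Sol}(G_\nu,\gamma,\varphi_\nu(\mu))$.
4. Move to $y'=f(\gamma,r_\nu(x'))$ and extend $\gamma$. If $y'$ is in a new room $\nu'$, append $(\alpha(x'),\nu')$ to $\eta$ and reset $\gamma$ to $(r_{\nu'}(x'),y')$.

The algorithm is *stuck* if a call fails or a value in step 2 or 4 is undefined.

**Definition 1.** A solver is *successful* for an HRG if Alg. 1 terminates without getting stuck against every environment behavior. The *tuning problem* asks whether a given HRG has a successful solver. A *logging solver* additionally receives, in step 3, the requests of all earlier steps of the current visit. ◁

Every play generated with a successful solver is winning. The next definition covers changes to the algorithm itself.

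**Definition 2.** A *layered controller* consists of two deterministic components with unlimited memory. In each step, the upper component requests a room. It knows all earlier cells and local observations, and all abstract states including the current one. The lower component then moves. It knows all earlier cells, and all local observations and requests including the current ones. It may leave the current room only for the requested room. The controller is *successful* if it always produces a winning play. ◁

Alg. 1 is a layered controller, with or without logging. So is any variant in which the solver keeps the history of its layer between calls, or the lower layer reports upwards after each step.

### B. Example

Consider a room with two one-way passages, leading to goals $g_1$ and $g_2$. The mission is to enter $g_1$, unless a sign is flipped at that moment, in which case it is to enter $g_2$. The sign can flip only after the robot has chosen a passage. A warning, visible to the upper layer, announces the flip one step earlier. There is also an evacuation signal, visible to the lower layer, which makes the robot enter a goal immediately.

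A flat controller simply heeds the warning. The upper layer, however, cannot pass it on by requesting $g_2$ early, because an evacuation might occur in that very step. We call this room a *fork*. Below, evacuations force the upper layer to make prescribed requests, and forks punish mistakes made in an earlier room.

## III. Restart Games

We first isolate the information available to a strategy that is recomputed whenever its request changes.

### A. Runs and Views

**Definition 3.** A *restart game* $K$ has finite sets $Q$ of states, $\Sigma$ of inputs, $\Omega$ of outputs and $C$ of colors. It has an initial state $q_0$, transitions $\Delta:Q\times\Omega\times\Sigma\to2^Q$, a coloring $\chi:Q\to C$, guards $\lambda:Q\to\mathrm{Lit}$ with $\lambda(q_0)=\top$, and a set $F\subseteq Q$.

A *run* is a sequence $q_0e_1a_1q_1e_2a_2q_2\cdots$ with $q_k\in\Delta(q_{k-1},e_k,a_k)$, such that one key satisfies the guards of all its states. The *view* of a run of length $k$ is
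$$(e_1a_1\cdots e_ka_k,\ \chi(q_k),\ s),$$
where $s$ is least with $\chi(q_s)=\dots=\chi(q_k)$.

A *strategy* $\sigma$ maps views to $\Omega\cup\{\mathsf{stop}\}$. A run *follows* $\sigma$ if each output is the value of $\sigma$ on the preceding view. The strategy is *winning* if no infinite run follows it, and it never stops on a run that follows it and ends in $F$. ◁

A view *occurs* if it is the view of a run following $\sigma$. By König's lemma, the runs following a winning strategy have bounded length.

### B. From Restart Games to Hierarchical Games

Given $K$ with $n$ key variables, we construct an HRG $H(K)$. First add a state with guard $\bot$ and any color as a successor of every state under all letters. This makes all successor sets nonempty and creates no runs. Fix an input $a^\circ\in\Sigma$.

The rooms are:

- a *corridor* of one-cell rooms $d_0,\dots,d_{n-1}$;
- the *hall* $\{d_n\}\cup\Omega$;
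- a fork $R_c=\{z_c,z_c^1,z_c^2\}$ for each $c\in C\cup\{*\}$;
- one-cell goal rooms $g_1,g_2$.

An environment state is a tuple $x=(o,u,q,t)$ with $o\in\Sigma\cup\{!\}$, $q\in Q$, $t\in\mathrm{Lit}$, and
$$u\in U=\mathrm{Lit}\cup(\mathrm{Lit}\times C)\cup\{\mathsf{calm},\mathsf{warn},\mathsf{flip}\}.$$
We set $\alpha(x)=u$. Every $r_\nu$ maps $x$ to $(o,\mathsf{calm},q_0,\top)$, which we identify with $o$. The symbol $!$ is the evacuation signal. The initial pair is $((a^\circ,\mathsf{calm},q_0,\top),d_0)$.

A pair $((o,u,q,t),z_c)$ is *faulty* if one of the following holds:

- **(F1)** $\lambda(q)\in\{\top,t\}$ and $c\ne\chi(q)$;
- **(F2)** $c\neq *$, $o\ne{!}$ and $q\in F$.

The table gives the moves from $(o,u,q,t)$ to $(o',u',q',t')$. Unless stated otherwise, $q'=q$, $t'=t$, and $o'\in\{a^\circ,!\}$ is chosen freely.

| Cell | Environment move | Robot move |
|---|---|---|
| $d_{i-1}$, $1\le i\le n$ | $u'\in\{v_i,\neg v_i\}$, $t'\in\{t,u'\}$ | $d_i$ |
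| $d_n$ | $q'=q_0$, $u'=(\lambda(q'),\chi(q'))$ | any $z_c$; if $o'\ne{!}$, also any cell of $\Omega$ |
| $e\in\Omega$ | for some $a\in\Sigma$: $q'\in\Delta(q,e,a)$, $o'\in\{a,!\}$, $u'=(\lambda(q'),\chi(q'))$ | as from $d_n$ |
| $z_c$ | $u'=\mathsf{calm}$; if the current pair is faulty, also $u'=\mathsf{warn}$ | $g_1$ or $g_2$ if $o'={!}$; otherwise $z_c^1$ or $z_c^2$ |
| $z_c^j$ | $u'=\mathsf{flip}$ if $u=\mathsf{warn}$; otherwise $u'=\mathsf{calm}$ | $g_j$ |
| $g_j$ | $u'=\mathsf{calm}$ | $g_j$ |

All tasks are trivial. The mission is to enter $g_2$ under $\mathsf{flip}$, or $g_1$ under any other abstract state. It is prefix-free because the goals have no exits.

Thus the corridor shows a key to the upper layer, while $t$ secretly records at most one of its literals. In the hall, the environment plays $K$ and asks the upper layer to evaluate the guards.

**Proposition 1.** *The HRG $H(K)$ is computable in polynomial time and has the following properties.*

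*(a) A memoryless flat strategy, reading only the cell, the local observation and the abstract state, wins within $n+3$ steps.*

*(b) If $K$ has a winning strategy, then $H(K)$ has a successful solver.*

*(c) Suppose that $H(K)$ has a successful solver, or that $K$ has one color and $H(K)$ has a successful layered controller. Then the moves of this controller in the hall define a winning strategy for $K$. Every run following that strategy is reproduced, step for step, by a play in the hall.*

*Proof.* (a) Leave the hall at once. At $z_c$, enter $g_1$ on evacuation. Otherwise move to $z_c^2$ under $\mathsf{warn}$ and to $z_c^1$ under $\mathsf{calm}$.

(b) Let $\sigma$ win $K$. The upper strategy follows the corridor and reads the key $p$ from the projection. In the hall, it answers $(\ell,c)$ with $R_c$ if $p\models\ell$, and with $R_*$ otherwise. In a fork, it requests $g_2$ under $\mathsf{flip}$ and $g_1$ otherwise. These moves are legal and winning in $G^1$.

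A local history in the hall with $k$ moves, together with the current observation, spells a word $w=e_1a_1\cdots e_ka_k$ unless it contains an evacuation in the hall. When called after $s$ moves with request $R_c$, $c\in C$, the solver returns the following strategy:

> Move to $\sigma(w,c,s)$ if $w$ is defined, the view $(w,c,s)$ occurs, and $\sigma(w,c,s)\in\Omega$. Otherwise move to $z_c$.

This wins the local game, since occurring views have bounded length. For request $R_*$, the robot moves to $z_*$ immediately. All other games are solved arbitrarily.

Consider a resulting play with key $p$. While the guards are true under $p$ and there is no evacuation, the states in the hall form a run following $\sigma$. Indeed, the solver is called exactly on entry and at changes of color. The robot therefore leaves the hall, for one of three reasons.

- The guard of the current state $q$ is false, and the robot enters $z_*$. Since $p\models t$, (F1) fails, and so does (F2).
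- The guard is true and an evacuation occurs. The robot enters $z_{\chi(q)}$ with $o={!}$.
- The guard is true and $\sigma$ stops. The robot enters $z_{\chi(q)}$ with $q\notin F$.

None of these pairs is faulty. The abstract state in the fork is thus always $\mathsf{calm}$, and the robot enters $g_1$ as requested.

(c) We first prove two facts about any successful layered controller.

*No faulty pair is reached.* After a faulty pair, the environment can choose $u'\in\{\mathsf{calm},\mathsf{warn}\}$ and $o'\in\{a^\circ,!\}$ independently. If $o'={!}$, success requires entering $g_1$, so the request is $g_1$. The request does not depend on $o'$. Hence, for $o'=a^\circ$, the lower component has the same information under $\mathsf{calm}$ and $\mathsf{warn}$, and chooses the same cell $z_c^j$. The choice $j=1$ loses after $\mathsf{warn}$, and $j=2$ loses after $\mathsf{calm}$.

*In the hall, if the key satisfies $\lambda(q)$ for the current state $q$, then the request is $R_{\chi(q)}$.* The guard $\lambda(q)$ is $\top$ or was shown in the corridor. Modify the play so that $t=\lambda(q)$ and the current local observation is $!$. This changes neither the earlier moves nor the current request. The robot must now leave for the requested room, and by (F1) that room is $R_{\chi(q)}$.

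Now consider plays without evacuation in which all guards are true under the key. By the second fact, requests in the hall correspond to colors. In Alg. 1, the current strategy is determined by the current request and the local history at its last change. The next move is thus a function of the view. The same holds for any layered controller if there is only one color, because its requests in the corridor and the hall are then fixed.

Let $\sigma$ be this function, with a move out of the hall read as $\mathsf{stop}$, and with value $\mathsf{stop}$ on all remaining views. The environment can reproduce any run following $\sigma$ by first showing a key for it. An infinite run would keep the robot in the hall forever. Stopping in $F$ would give a faulty pair by (F2). Hence $\sigma$ wins. ∎

## IV. Hard Restart Games

### A. Covering Games

A *keyed automaton* is a nondeterministic finite automaton whose states have guards in $\mathrm{Lit}$, with guard $\top$ at the initial state. It accepts a word if some accepting path has all its guards satisfied by one key. Otherwise it *rejects* the word.

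**Definition 4.** Let $\Lambda$ be an alphabet containing $\triangleleft$ but not $\triangleright$, and let $B$ be a keyed automaton over $\Sigma=(\Lambda\cup\{\triangleright\})\times\{0,1\}$. In each round of the *covering game* of $B$, a writer chooses a letter and an opponent then attaches a bit. The first letter is $\triangleright$, and later letters are in $\Lambda$. The game ends after the round with letter $\triangleleft$.

The writer wins if the game ends and the resulting word $w_1\cdots w_N$ is *covered*: for every $s\le N$ there is $k\in[s,N]$ such that $B$ rejects $w_s\cdots w_k$. ◁

We want the strategy started at time $s$ to find the end of a rejected factor beginning at $s$. The difficulty is to make all these strategies check the same word. We therefore let the environment announce the letters, and let the player veto all letters but one. Forgetting limits the vetoes: a run that takes an escape route must afterwards name its former color, so each route can serve only one color.

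**Proposition 2.** *From $B$ one can compute in polynomial time a restart game $K(B)$ that has a winning strategy iff the writer wins the covering game. Every winning strategy $\sigma$ yields a winning writer strategy, each of whose plays of length $N$ gives a run of length $N$ following $\sigma$.*

*Proof.* Let $m=|\Lambda|$. The inputs are $\Sigma$. The outputs are $\mathsf{pass}$, the *routes* $\langle0\rangle,\dots,\langle m-1\rangle$, and the *names* in $\Lambda\cup\{\mathsf{blk},\mathsf{chk}\}$. The states are:

- *candidates* $\mathsf{cand}(c)$ of color $c$, for $c\in\Lambda\cup\{\triangleright\}$;
- a *blocker* of color $\mathsf{blk}$;
- *checkers* $(q,c)$ of color $\mathsf{chk}$, where $q$ is a state of $B$ and $c$ is the last letter read;
- states $\mathsf{quiz}(\kappa)$ for names $\kappa$, and a state $\mathsf{lose}$, all of one further color.

The initial state is $\mathsf{cand}(\triangleright)$. A checker has the guard of $q$, and all other guards are $\top$. The set $F$ contains all states except the checkers with non-accepting $q$. On input $a=(c',b)$, the successors are as follows, where $q_B$ is the initial state of $B$.

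| State | Output | Successors |
|---|---|---|
| $\mathsf{cand}(c)$, $c'\ne c$ | $\mathsf{pass}$ | none |
| $\mathsf{cand}(c)$, $c'=c$ | $\mathsf{pass}$ | the blocker; all $(q,c)$ with $q\in\Delta_B(q_B,a)$; if $c\ne\triangleleft$, all $\mathsf{cand}(c'')$ with $c''\in\Lambda$ |
| $\mathsf{cand}(c)$, $c\in\Lambda$ | $\langle j\rangle$, $j\ge1$ | $\mathsf{quiz}(c)$ |
| blocker | $\langle0\rangle$ | $\mathsf{quiz}(\mathsf{blk})$ |
| $(q,c)$ | $\langle0\rangle$ | $\mathsf{quiz}(\mathsf{chk})$ |
| $(q,c)$, $c\ne\triangleleft$ | $\mathsf{pass}$ | all $(q',c')$ with $q'\in\Delta_B(q,a)$ |
| $\mathsf{quiz}(\kappa)$ | $\kappa$ | none |

In all other cases the only successor is $\mathsf{lose}$. No run following a winning strategy reaches that state.

"⇐" Let $\tau$ be a winning writer strategy. Call an input word *faithful* if it is a prefix of a play following $\tau$. For faithful $w$ that is nonempty and has no $\triangleleft$, fix a bijection $\iota_w:\Lambda\setminus\{\tau(w)\}\to\{1,\dots,m-1\}$. After inputs $w=w_1\cdots w_k$ and only passes, define $\sigma$ as follows.

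- For a candidate color $c$, pass if $c=\tau(w)$. Otherwise take route $\iota_w(c)$.
- For color $\mathsf{blk}$, take route $0$.
- For color $\mathsf{chk}$ with start time $s$, take route $0$ if $w$ is unfaithful. Otherwise stop if $B$ rejects $w_s\cdots w_k$, and pass if it does not.

After route $j\ge1$ was taken at $w$, answer $\iota_w^{-1}(j)$. After route $0$, answer $\mathsf{blk}$ if $w$ is faithful and $\mathsf{chk}$ otherwise.

By induction, candidates and blockers occur only at faithful words, so all answers are correct. A checker started at $s$ holds a state reached by $B$ on $w_s\cdots w_k$ under a single key. It is therefore non-accepting whenever $\sigma$ stops. A faithful word ending in $\triangleleft$ is covered, so no checker passes at such a word. Finally, passes occur only at faithful words, and $\tau$ has no infinite play. Thus $\sigma$ wins.

"⇒" Let $\sigma$ win. We use the following observation:

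> Two runs following $\sigma$, with the same inputs and outputs but different current colors, cannot take the same route from a candidate, blocker or checker.

Otherwise, extend both by the same input. They reach different quiz states with the same view, since both have just changed color. One of them then reaches $\mathsf{lose}$.

We define $\tau$ inductively so that, along any play with letters $c_1,c_2,\dots$, the run through $\mathsf{cand}(c_1),\mathsf{cand}(c_2),\dots$ follows $\sigma$ and passes. Initially $\mathsf{cand}(\triangleright)$ must pass. After a nonempty such word $w$ without $\triangleleft$, the run can enter each of the $m$ candidates in $\Lambda$. None may stop, and only $m-1$ routes are available to them. By the observation, at least one passes. Let $\tau(w)$ be the letter of any candidate that does.

An infinite play of $\tau$ would give an infinite run following $\sigma$. So each play is a finite word $w_1\cdots w_N$ ending in $\triangleleft$, and gives a run of length $N$. After each nonempty prefix, the run can enter the blocker, which must take route $0$. By the observation, no checker takes that route at these prefixes.

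Suppose that, for some $s$, all factors $w_s\cdots w_k$ with $s\le k\le N$ are accepted. Consider the views along this word with only passes, color $\mathsf{chk}$ and start time $s$. Let $k$ be the first time at which $\sigma$ does not pass on these views, or $N$ if there is none.

Follow the candidates for the first $s-1$ steps, and then an accepting path of $B$ on $w_s\cdots w_k$ whose guards are satisfied by one key. This is a run following $\sigma$, and it ends in a checker in $F$. There $\sigma$ can neither stop nor take route $0$. If it passes, then $k=N$ and the run reaches $\mathsf{lose}$. Every other output also leads to $\mathsf{lose}$. This contradiction shows that the word is covered. ∎

### B. Encoding Alternating Computations

We use the theorem that $\mathrm{ASPACE}(S)=\mathrm{DTIME}(2^{O(S)})$ for $S(n)\ge\log n$ [13]. Every language in 3EXPTIME is therefore decided by a one-tape alternating machine $M$ in space $\exp_2(n)$, where $n\ge|z|$ is polynomial in the length of the input $z$. For 2EXPTIME, space $2^n$ suffices. We may assume that all branches halt after at least one step, and that each non-halting configuration has two successors, numbered $0$ and $1$.

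**Proposition 3.** *Fix $M$. From $z$ one can compute in time polynomial in $n$:*

*(a) if $M$ uses space $\exp_2(n)$, a covering game won by the writer iff $M$ accepts $z$;*

*(b) if $M$ uses space $2^n$, a one-color restart game that has a winning strategy iff $M$ accepts $z$.*

*In both cases, a winning strategy writes out a complete branch of $M$.*

*Proof.* (a) Represent configurations by words of length $D=\exp_2(n)$ over an alphabet $\Gamma$. A *tile* is a letter in $\Gamma\times\Gamma$, with an upper and a lower symbol. We use the format
$$\text{item}=\{0,1\}^n\{\hat0,\hat1\},\quad \text{block}=\diamond\ \text{item}^+\,\text{tile},\quad \text{row}=\sharp\ \text{block}^+,\quad \text{word}=\triangleright\ \text{row}^+\triangleleft .$$
The first $n$ bits of an item are its *index*. The hatted bits of a block are its *address*. Both are written with the least significant bit first. The tiles of a row spell an upper and a lower word. A *transcript* is a word satisfying four conditions.

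- **(T1)** It has the stated format. In each block, the first index is zero and exactly the last index is all ones. The same holds for the addresses in each row. The first upper word is the initial configuration, padded with blanks. In each row, the lower word is a successor of the upper word; for a universal configuration, it is the successor selected by the opponent's bit at $\sharp$. The last lower word is accepting.
- **(T2)** Consecutive indices in a block increase by one.
- **(T3)** Consecutive addresses in a row increase by one.
- **(T4)** The lower word of each row but the last equals the upper word of the next row.

Under (T1)–(T3), blocks have $2^n$ items and rows have $D$ blocks. A transcript thus describes an accepting branch in which the opponent makes the universal choices. The writer can force a transcript iff $M$ accepts $z$. It remains to construct $B$ such that a finished play is covered iff it is a transcript.

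A DFA of polynomial size checks (T1). An unguarded automaton of polynomial size finds a violation of (T2): it guesses an item and a bit position, stores that bit and its carry, and compares with the next index.

A keyed automaton can *select* an item in a block. It guesses the item and, on reading its $i$th index bit, enters a state with guard $v_i$ or $\neg v_i$ according to that bit. Given (T1) and (T2), under key $p$ it can select exactly the item with index $p$. It therefore finds a violation of (T3) by selecting an item in each of two consecutive blocks. It stores the first selected address bit, and whether all earlier address bits of that block are $\hat1$, and checks that the second selected bit is wrong.

The behavior of $B$ depends on the first letter of its input.

- On $\triangleright$, it accepts iff one of (T1)–(T3) is violated.
- On $\diamond$, it is constructed to reject a factor of a word satisfying (T1)–(T3) in exactly two cases:
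  1. the factor contains $\triangleleft$ and no $\sharp$;
  2. it contains exactly one $\sharp$, ends with a tile whose upper symbol is the lower symbol of its first tile, and has equal addresses in its first and last blocks.

  Apart from address equality, a DFA checks these conditions. To accept when only address equality fails, $B$ selects an item in the first and in the last block and checks that their address bits differ.
- On any other letter, it rejects.

Position 1 of a finished play begins a rejected factor iff the whole word satisfies (T1)–(T3). Assume that it does. Each $\diamond$ in the last row is handled by case 1. Any other $\diamond$ begins a rejected factor iff its tile agrees with the tile at the same address in the next row. Together these requirements are (T4). All remaining positions begin a rejected one-letter factor.

(b) Replace each row by $\sharp\,(\{0,1\}^n\,\text{tile})^+$, with indices running from $0$ to $2^n-1$. A keyed automaton of polynomial size now accepts exactly the non-transcripts. It checks the analogues of (T1) and (T2) as before. It finds a violation of (T4) by selecting the same index in consecutive rows.

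Read this automaton as a one-color restart game, with letters as outputs, bits as inputs, and its accepting states as $F$. Every word has a run, through the complete unguarded DFA for (T1). A strategy therefore wins iff it always stops, and does so at a transcript. ∎

## V. The Complexity of Strategy Selection

### A. The Decision Procedure

We separate the layers by guessing the outcomes of visits, following the use of summaries for modular games [3]–[5]. Here a summary must also depend on the answer table of the upper layer.

A *policy* is a partial map $P$ from $U$ to rooms. A visit that begins at $(x,y)$ with $\eta\notin\varphi^1$ has *type* $(x,y,h(\eta,\cdot))$. Its *outcome* is the pair with which the next room is entered.

**Definition 5.** A *contract* is a partial map $\mathrm{Out}$ that assigns to a type $(x,y,P)$ a set of pairs $(x',y')$ with $y'\in P(\alpha(x'))$.

A solver *keeps* the contract if every visit of a type $\theta\in\mathrm{dom}(\mathrm{Out})$ ends, without getting stuck, with an outcome in $\mathrm{Out}(\theta)$.

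A winning strategy $h$ of the abstract game *uses* the contract if the following holds when each visit is replaced by an arbitrary outcome from $\mathrm{Out}$. All types encountered are in the domain, and the process is finite. Whenever it reaches $\eta\in\varphi^1$, the local game in step 1 is winnable. ◁

**Proposition 4.** *The tuning problem is in 3EXPTIME. The existence of a successful logging solver is in 2EXPTIME.*

*Proof.* A successful solver exists iff some contract can be both kept and used. For one direction, take the types that arise with a successful solver and their actual outcomes. The possible courses of a visit depend only on its type and the solver. Hence every sequence of visits allowed by this contract really arises. For the other direction, combine the upper strategy, the answers in step 3, and arbitrary winning strategies in step 1. The same argument applies with logging.

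For an HRG of size $N$, there are $2^{\mathrm{poly}(N)}$ types and $\exp_2(\mathrm{poly}(N))$ contracts. We enumerate them. By Lem. 2 in the appendix, whether a contract can be kept is decidable in time $\exp_3(\mathrm{poly}(N))$, or $\exp_2(\mathrm{poly}(N))$ with logging. By Lem. 3, whether it can be used is decidable in time $2^{\mathrm{poly}(N)}$. ∎

### B. Main Results

All statements concern HRGs as defined in Sec. II-A. The lower bounds hold for instances with trivial tasks, a reachability mission and a memoryless flat winning strategy.

**Theorem 1.** *The tuning problem is 3EXPTIME-complete.*

*Proof.* Membership is Prop. 4. For hardness, take $B$ from Prop. 3(a). By Props. 1 and 2, the HRG $H(K(B))$ has a successful solver iff $M$ accepts $z$. ∎

**Theorem 2.** *The existence of a successful layered controller is 2EXPTIME-hard. The existence of a successful logging solver is 2EXPTIME-complete.*

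*Proof.* Take $K$ from Prop. 3(b). If $M$ accepts, then $H(K)$ has a successful ordinary solver by Prop. 1(b). If $M$ rejects, it has no successful layered controller by Prop. 1(c). This proves both lower bounds. The upper bound is Prop. 4. ∎

The cost also appears in the behavior of the resulting controller.

**Theorem 3.** *There are HRGs $H_n$ and $H_n'$ of size polynomial in $n$, both with successful solvers and with memoryless flat strategies that win in $O(n)$ steps, such that:*

*(a) every successful solver for $H_n$ has a play that spends at least $\exp_3(n)$ steps in one room;*

*(b) every successful layered controller for $H'_n$ has a play that spends at least $\exp_2(n)$ steps in one room.*

*After division by $|X||Y|$, the same numbers are lower bounds on the number of states of any finite-state implementation of the lower layer.*

*Proof.* Apply the reductions to a deterministic machine that runs a binary counter with $\exp_2(n)$ bits, respectively $2^n$ bits, and then accepts. This takes $O(n)$ key variables. By Props. 2 and 3, every winning strategy of the restart game has a run at least as long as the computation. Prop. 1(c) reproduces that run in the hall.

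Suppose that the environment state, the cell and the state of the lower layer all repeat along this play. Let the environment repeat the intervening segment forever. All guards remain true under the key, so the requests repeat as well, by the second fact in the proof of Prop. 1(c). The robot never leaves the hall, a contradiction. ∎

Call a deterministic program *relatively complete* if, given any HRG with a successful solver, it controls the robot as Alg. 1 does with some successful solver. Nothing is required on other inputs, and the program may compute its moves online.

**Corollary 1.** *There is $\varepsilon>0$ such that every relatively complete program, on infinitely many HRGs that have successful solvers, uses time at least $\exp_3(N^\varepsilon)$ within the first $N$ steps of some play. Here $N$ is the size of the HRG.*

*Proof.* By the time hierarchy theorem, some language $L\in\mathrm{3EXPTIME}$ cannot be decided in time polynomial in $\exp_3(|z|)$. Modify the transcripts of Prop. 3(a) so that $\triangleright$ is followed by a letter $\mathsf{yes}$ or $\mathsf{no}$. Depending on this letter, (T1) refers to a machine for $L$ or for its complement. The writer then always wins, so the resulting HRG has a successful solver. Moreover, the second letter of every winning writer strategy tells whether $z\in L$.

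Let $\sigma$ be the strategy that the program defines by Prop. 1(c). Fix the first input $(\triangleright,0)$. By the proof of Prop. 2, some candidate passes after this input, and any that does gives the second letter of a winning writer strategy. We find one by running the program on $|\Lambda|$ plays of $n+2\le N$ steps, and thereby decide $L$. Since $|z|\le N\le|z|^d$ for some constant $d$ and all long $z$, the claim follows with $\varepsilon=1/d$. ∎

### C. Comments on the Model

The model of [1] also allows more layers, infinite missions, environment assumptions, and abstractions that depend on the cell. It also applies the previous room's restriction to the first pair of a local history. Our hard instances use the same restriction in every room, so they are instances of that model, and the lower bounds apply to it. We claim the upper bounds only for the model of Sec. II-A, and no upper bound for arbitrary layered controllers.

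The components $q$ and $t$ are observed by neither layer, like the obstacles in distant rooms in [1]. The flat strategy of Prop. 1(a) does not read them either. It uses only information that the two layers hold between them.

One cause of incompleteness identified in [1] is that an unrealizable request cannot be withdrawn. That cause is absent here until it is too late to matter. In the hall and at each $z_c$, every adjacent room can be reached whatever the local observation. A request for an adjacent room becomes unrealizable only after the robot has entered a one-way passage.

## VI. Conclusion

For explicit two-layer games with finite, prefix-free missions, making the best possible choice of local strategies in the dynamic hierarchical controller is 3EXPTIME-complete, while the flat game takes polynomial time. Giving the solver the earlier requests of the current visit removes exactly one exponential. More memory and upward feedback between steps cannot remove the other two. An efficient complete method must therefore restrict the games or change what the layers may exchange within a step.

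## Appendix: Additional Lemmas

The first lemma extends the subset construction of [7]. Choosing one action for each private history at a common public history is the common-information method of [14].

**Lemma 1.** *A restart game whose guards are all $\top$ can be solved in time polynomial in $|\Sigma|(|\Omega|+1)^{2^{|Q|}}$. With one color, time polynomial in $|\Sigma||\Omega|2^{|Q|}$ suffices.*

*Proof.* We define a perfect-information game. Its positions are families of nonempty one-colored subsets of $Q$, starting with $\{\{q_0\}\}$. The player assigns an output or $\mathsf{stop}$ to each set, where $\mathsf{stop}$ is allowed only for sets disjoint from $F$. The opponent chooses $(e,a)\in\Omega\times\Sigma$. The next family consists of the nonempty sets among the following:

- for each set assigned $e$, its $(e,a)$-successors of the same color;
- for each color $c$, all $(e,a)$-successors of color $c$ of those sets assigned $e$ whose color is not $c$.

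The player wins on reaching the empty family. This reachability game can be solved within the stated bounds. With one color, each family has at most one member.

For a strategy $\sigma$, let $S_\sigma(w,c,s)$ be the set of last states of the runs that follow $\sigma$ and have view $(w,c,s)$.

Given a winning strategy on families, define $\sigma$ inductively by using on $(w,c,s)$ the action assigned to $S_\sigma(w,c,s)$. The position after $w$ then consists exactly of the nonempty sets $S_\sigma(w,c,s)$. Hence $\sigma$ wins.

Conversely, let $\sigma$ win. Label each set $S$ in the position after $w$ with a view such that $S\subseteq S_\sigma(w,c,s)$, and assign it $\sigma(w,c,s)$. A successor set of the first kind receives the label $(wea,c,s)$. One of the second kind receives its color and the current time. If a set arises in several ways, keep any one label. The inclusions are preserved, so all stops are allowed. Since occurring views have bounded length, the family eventually becomes empty. ∎

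In the next two constructions, all guards are $\top$ and $F=Q$. An output that is not *allowed* leads to a losing sink.

**Lemma 2.** *For an HRG of size $N$, whether some solver keeps a given contract is decidable in time $\exp_3(\mathrm{poly}(N))$. For logging solvers, time $\exp_2(\mathrm{poly}(N))$ suffices.*

*Proof.* A *local position* $\xi$ consists of a room $\nu$, the last pair of a local history, and the state of the task DFA, with acceptance made permanent. Compute the set $W_\mu$ of positions from which $\varphi_\nu(\mu)$ can be enforced, including those where it has just been achieved. Also compute a positional winning strategy on $W_\mu$.

We build a restart game with a start state of its own color and states $(\theta,\xi,x)$. Here $\theta\in\mathrm{dom}(\mathrm{Out})$ has policy $P$, and $x$ is the environment move just made. The color is $\mu=P(\alpha(x))$. If this is undefined, the state is replaced by the losing sink.

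From the start state, any output leads to the states that describe first steps of visits. The accompanying input gives the first pair of the local history and the current observation.

At $(\theta,\xi,x)$, an output $y'$ is allowed if it is a legal move, both $\xi$ and the resulting position $\xi'$ are in $W_\mu$, and either $y'\in\nu$ or $(x,y')\in\mathrm{Out}(\theta)$. An allowed exit has no successors. Otherwise the successors are $(\theta,\xi',x')$ for $x'\in\delta(x,y')$, under input $r_\nu(x')$.

A view now consists of the local history, the current observation, the current request, and the time of the last call. These data determine the move in step 4 of Alg. 1. A solver that keeps the contract therefore gives a winning strategy, because a winning local strategy never leaves $W_\mu$.

Conversely, let $\sigma$ win. For a winnable call with history $\gamma$ and request $\mu$, return the following strategy. Follow $\sigma$ on the views with color $\mu$ and the start time given by $\gamma$, as long as those views occur. From the first view that does not occur, use the positional winning strategy. The first phase has bounded length and stays in $W_\mu$, so the returned strategy wins the local game. Actual visits of types in $\mathrm{dom}(\mathrm{Out})$ meet only occurring views, so the contract is kept.

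For logging solvers, include the request in each input and give all states one color. The argument is unchanged, with the log of a call continued by repetitions of $\mu$. In both cases there are $2^{\mathrm{poly}(N)}$ states, and Lem. 1 applies. ∎

**Lemma 3.** *Whether some upper strategy uses a given contract is decidable in time $2^{\mathrm{poly}(N)}$.*

*Proof.* Let $W$ be the winning region of the product of $G^1$ with the mission DFA. We build a one-color restart game with states $(x,y,d)$, where $(x,y)$ begins a visit and $d$ is the DFA state after $\eta$. Outputs are policies, and inputs are pairs of an abstract state and a room.

If $d$ is accepting, the state has no successors when the final local game is winnable, and leads to the losing sink otherwise.

If $d$ is not accepting, let $\nu$ be the room of $y$. A policy $P$ is allowed if its domain is $\delta^1(\alpha(x),\nu)$, all its moves are legal and lead into $W$, and $(x,y,P)\in\mathrm{dom}(\mathrm{Out})$. The successors are given by the outcomes in the contract. The input is the pair appended to $\eta$.

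An upper strategy that uses the contract wins this game. Conversely, let $\sigma$ win. Its earlier outputs are determined by the inputs, so it defines a policy for every occurring $\eta\notin\varphi^1$. Let $h$ use these policies, stop on $\varphi^1$, and follow a positional winning strategy on $W$ elsewhere. Occurring projections are closed under prefixes and have bounded length, and all moves made from them lead into $W$. Thus $h$ wins the abstract game and uses the contract.

There are polynomially many states and exponentially many outputs, so Lem. 1 gives the bound. ∎
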